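# How Fast Is Homotopy When the Solution Is Sparse? A Dynamic-Range Law for Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The Homotopy method solves $\min\|x\|_1$ subject to $Ax=y$ by adding or removing one variable at a time. Donoho and Tsaig observed that, for random $d\times n$ matrices, it reaches a $k$-sparse solution in exactly $k$ steps once $d$ exceeds about $2k\log n$. However, $\ell_1$ minimization succeeds with fewer measurements, down to the Donoho–Tanner threshold. We study the number of steps throughout this larger region.

Let $A$ have iid Gaussian entries, and let $y=Ax$, where $x$ is chosen independently of $A$ and has $k\ge(\log n)^3$ nonzeros. Let $d\le n$ exceed the recovery threshold by any fixed factor. We prove upper and lower bounds governed by the expression
$$k+\Lambda(x)\,n\,e^{-d/(2k)},$$
where $\Lambda(x)^2$ is the effective number of octaves occupied by the nonzeros. The two bounds differ by constant factors, an arbitrarily small relative change in the exponent, and a trimming of the largest entries of $x$.

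When $k$ is proportional to $n$, the hardest signals of dynamic range $2^b$, $1\le b\le k$, take order $k\sqrt b$ steps. The hardest signals overall take order $k^{3/2}$. When $k=o(n)$ and $\Lambda$ is bounded, Homotopy takes $(1+o(1))k$ steps all the way down to the recovery threshold. When $k=n^{\beta+o(1)}$ with $0<\beta<1$, termination in $(1+o(1))k$ steps for every amplitude profile has a sharp threshold of its own, at $d=2k\log(n/\sqrt k)$.

**Key Words and Phrases:** Homotopy Methods. LASSO. Basis Pursuit. Dynamic Range. Phase Transitions. Average-Case Complexity.

## 1 Introduction

Let $x\in\mathbf R^n$ have $k$ nonzeros, let $A$ be a $d\times n$ matrix, and let $y=Ax$. A standard way to recover $x$ is to solve
$$(P_1)\qquad \min_z\|z\|_1\ \text{ subject to }\ Az=y.$$
The Homotopy algorithm [13, 7] does so by following the minimizer $x_\lambda$ of
$$(D_\lambda)\qquad \min_z\ \|y-Az\|_2^2/2+\lambda\|z\|_1$$
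as $\lambda$ decreases to zero. The path is piecewise linear, and each breakpoint costs one update of a least-squares factorization. We write $N$ for the number of *steps*, that is, additions to and removals from the support of $x_\lambda$.

### 1.1 Between Two Thresholds

Donoho and Tsaig [6] asked when this exact method is as fast as a greedy one, such as Orthogonal Matching Pursuit (OMP). They proved that $N=k$ for sufficiently incoherent matrices, and found experimentally that $N=k$ for random matrices when $d\gtrsim 2k\log n$. Beyond that boundary, their simulations showed successful recovery in a small multiple of $d$ steps for each of three amplitude distributions.

For Gaussian matrices the boundary of successful recovery is known. With $Z$ standard normal, put
$$\Psi(\alpha)=k(1+\alpha^2)+(n-k)\,E(|Z|-\alpha)_+^2,\qquad d_*=\min_{\alpha\ge0}\Psi(\alpha).$$
Then $(P_1)$ passes from failure to success at $d\approx d_*$ [5, 15, 1]. In proportional growth this is the Donoho–Tanner curve, and for $k=o(n)$ we have $d_*\sim2k\log(n/k)$.

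We ask how many steps Homotopy takes once $d$ exceeds $d_*$. The success of $(P_1)$ depends only on the support and signs of $x$. The running time turns out to depend on the amplitudes as well, through a simple statistic.

### 1.2 Main Results

**Definition 1** *Let $k_\ell$ be the number of entries of $x$ in the octave $2^\ell\le|x_i|<2^{\ell+1}$. The* spread *of $x$ is*
$$\Lambda(x)=\sum_{\ell\in\mathbf Z}\sqrt{k_\ell/k}.$$
*For $0<\theta<1$, the* trimmed spread *$\Lambda_\theta(x)$ is the same sum, with the $\lceil\theta k\rceil$ largest magnitudes left out of the counts $k_\ell$.*

Always $1\le\Lambda\le\sqrt k$. A signal divided evenly among $b$ octaves has $\Lambda=\sqrt b$.

Throughout, $A$ has iid $N(0,1/d)$ entries, and $x$ is deterministic with exactly $k$ nonzeros. For a fixed $\epsilon\in(0,1)$ we assume
$$k\ge(\log n)^3,\qquad d\le n,\qquad d_*\le(1-\epsilon)d. \tag{1.1}$$
Limits are taken as $n\to\infty$, uniformly in $d$, $k$ and $x$.

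**Theorem 1** *Assume (1.1). There is an event $G$ of probability $1-o(1)$ on which Homotopy returns $x$, and*
$$E[N\mid G]\le k+C\Big(\sqrt k+k\,e^{-cd/k}+\Lambda(x)\,n\,e^{-(1-\epsilon)d/(2k)}\Big)$$
*for all large $n$. The constants $c,C>0$ depend only on $\epsilon$.*

**Theorem 2** *Assume (1.1) and fix $\theta\in(0,1)$. There is $c=c(\epsilon,\theta)>0$ such that, with probability $1-o(1)$,*
$$N\ge\max\Big\{k,\ c\,\Lambda_\theta(x)\,n\,e^{-(1+\epsilon)d/(2\theta k)}\Big\}.$$

Since $\epsilon$ may be decreased and $\theta$ taken close to $1$, both exponents can be brought arbitrarily close, in ratio, to $d/(2k)$.

#### 1.2.1 Linear Sparsity

**Corollary 1** *Assume (1.1), with $k/n$ bounded away from zero, and let $1\le b\le k$.*

1. *If the nonzero magnitudes lie within a factor $2^b$ of one another, then $N=O_P(k\sqrt b)$. For arbitrary magnitudes, $N=O_P(k^{3/2})$.*
2. *If the magnitudes are $2^{-bi/k}$, $i=1,\dots,k$, then $N\ge ck\sqrt b$ with probability $1-o(1)$. In particular, magnitudes $2^{-i}$ require order $k^{3/2}$ steps.*

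Thus at no point below the Donoho–Tanner curve does a linear bound hold for all amplitudes.

#### 1.2.2 Sublinear Sparsity

Here the $k$-step property survives, up to $o(k)$ extra steps, well beyond $d=2k\log n$.

**Corollary 2** *Let $(\log n)^3\le k=o(n)$, and let $(2+\eta)k\log(n/k)\le d\le n$ for a fixed $\eta>0$. If $\Lambda(x)=O(1)$, then $N/k\to1$ in probability.*

The constant $2$ cannot be lowered, since $(P_1)$ then fails to recover $x$. Without a bound on the spread, a new threshold appears.

**Corollary 3** *Let $k=n^{\beta+o(1)}$ and $d\sim2\mu k\log n$, where $0<\beta<1$ and $\mu>1-\beta$.*

1. *If $\mu>1-\beta/2$, then $N/k\to1$ in probability for every sequence of signals.*
2. *If $\mu<1-\beta/2$, then $N\le k\cdot n^{1-\beta/2-\mu+o_P(1)}$ for every sequence of signals. Equality holds for magnitudes $2^{-i}$.*

**Remarks:**

- Random amplitudes independent of $A$ are handled by conditioning. If they are iid and fall in octave $\ell$ with probability $p_\ell$, then $E\Lambda\le\sum_\ell\sqrt{p_\ell}$. This is finite for the Uniform, Gauss and Bernoulli ensembles of [6], which is why those experiments did not reveal the effect.
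- Theorem 1 bounds the expectation conditional on $G$, and hence bounds $N$ in probability. We make no claim about the unconditional expectation.

### 1.3 An Illustration: Square-Root Sparsity

Take $k=\sqrt n$. Recovery begins at $d=k\log n$, and the $k$-step boundary reported in [6] is $d=2k\log n$. The new threshold lies halfway between them.

| Measurements | Magnitudes all equal | Magnitudes $2^{-i}$ |
|---|---|---|
| $d=1.1\,k\log n$ | $(1+o(1))k$ steps | $k^{1.4+o(1)}$ steps |
| $d=1.3\,k\log n$ | $(1+o(1))k$ steps | $k^{1.2+o(1)}$ steps |
| $d=1.6\,k\log n$ | $(1+o(1))k$ steps | $(1+o(1))k$ steps |

The explanation is geometric. The scaled residual $(y-Ax_\lambda)/\lambda$ traces a curve on the dual polytope. When $\lambda$ passes through an octave containing $k_\ell$ entries, the curve moves a distance of about $\sqrt{k_\ell}$. Entries discovered together therefore cost less length than entries discovered one by one, and the total length is about $\sqrt k\,\Lambda$. Late in the path, each unit of length causes roughly $ne^{-d/(2k)}/\sqrt k$ irrelevant columns to enter or leave.

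### 1.4 Relation to Earlier Work

- *Length of the path.* Mairal and Yu [12] constructed exponentially long paths. Li and Singer [11] and Sharma [14] proved polynomial smoothed bounds for overdetermined systems with a fixed response. Those bounds involve the ambient dimensions and do not address sparse solutions of underdetermined systems.
- *Paths without errors.* Wainwright [19] located the threshold $2k\log(n-k)$ for signed support recovery by the Lasso. Su [16] determined when the first false variable enters, for equal amplitudes in a near-linear regime, and excluded removals during the first $c\sqrt{d/\log n}$ steps. We count steps on the whole path, including when false entries are frequent.
- *Other algorithms.* Xiao and Zhang [20] analyzed an approximate continuation method that does not visit the breakpoints. Zhang [21] showed that OMP recovers every $k$-sparse vector in $O(k)$ steps under a restricted isometry condition. Gaussian matrices satisfy that condition at small linear sparsity, so Corollary 1 separates Homotopy from OMP by a factor of order $\sqrt k$.
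- *Tools.* Lemma 2 is a standard use of Gordon's inequality [9, 15, 17]. The identity behind Lemma 3, and the idea of comparing sample sizes, come from Campi and Garatti [4, 8]. Leave-one-column-out arguments for the Lasso appear in [10]. Counting pivots by integral formulas goes back to Borgwardt [3], and our count is an elementary case of Rice's formula [2].

The main difficulty is that $y$ depends on $A$, so deleting a signal column changes the whole path. In Section 5 we find coordinates in which the residual correlation of any inactive column can be varied while the current coefficients stay fixed.

### 1.5 Contents

Section 2 describes the dual path. Section 3 bounds the active set, and Section 4 bounds the length of the path. Sections 5 and 6 prove Theorems 1 and 2. Section 7 derives the corollaries, and Section 8 concludes.

## 2 The Homotopy Path

We assume (1.1) and take $n$ large. Constants $c,C$ depend only on $\epsilon$, and in Section 6 also on $\theta$. An event is *overwhelming* if it fails with probability $O(n^{-B})$ for every fixed $B$. By (1.1), a failure probability $e^{-c\sqrt k}$ qualifies.

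Let $S$ be the support of $x$ and let $a_j$ be the columns of $A$. Changing signs of columns, we may assume $x\ge0$. Unmarked norms are Euclidean or operator norms. We write $P_I$ for the orthogonal projector onto the range of $A_I$.

Put $t=1/\lambda$ and $v(t)=t(y-Ax_\lambda)$. The optimality conditions of $(D_\lambda)$ say that $v(t)$ is the Euclidean projection of $ty$ onto
$$\mathcal P=\{v:\ |a_j^Tv|\le1\text{ for all }j\}.$$
Column $j$ is *tight* at $v$ if $|a_j^Tv|=1$.

Almost surely $x_\lambda$ is unique and its active columns are linearly independent [18]. On a segment with active set $I$ and signs $s$,
$$(x_\lambda)_I=(A_I^TA_I)^{-1}(A_I^Ty-\lambda s),\qquad v(t)=v_I+tP_I^\perp y,\qquad v_I=A_I(A_I^TA_I)^{-1}s. \tag{2.1}$$

The segment is delimited by the conditions $s_i(x_\lambda)_i\ge0$ for $i\in I$, and $\lambda\pm a_j^T(y-Ax_\lambda)\ge0$ for $j\notin I$. These are affine in $\lambda$. Almost surely none vanishes identically, and no two share a positive root.

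For the first kind, this holds because $(A_I^TA_I)^{-1}s$ has a density, while $(A_I^TA_I)^{-1}A_I^Ty$ is, given $A_I$, either $x_I$ or a nondegenerate Gaussian. The second kind has positive roots only if $P_I^\perp y\ne0$, and its roots are $a_j^TP_I^\perp y/(\pm1-a_j^Tv_I)$. Given $P_IA$, the denominators and the roots of the first kind are fixed, while the numerators are pairwise nonproportional quadratic forms in the remaining Gaussian entries.

Consequently one index changes at each breakpoint. Between breakpoints, the tight columns are exactly the active ones.

Along the path we use the quantities
$$\nu=\|v_I\|,\qquad r=t\|P_I^\perp y\|,\qquad q=\|v\|^2=\nu^2+r^2,\qquad \alpha=\sqrt{d/q}.$$
On each segment $dr$ is the element of arc length, and $dq=2r\,dr$.

When $S\not\subset I$, put $J=I^c$ and
$$\bar x=x_J/\|x_J\|,\qquad \chi=\|P_I^\perp A_J\bar x\|,\qquad \gamma=v_I^TA_J\bar x/\nu,$$
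with $\gamma=0$ if $I$ is empty. Then
$$r=\chi\,t\,\|x_J\|. \tag{2.2}$$

A *certificate* is a point $v^\circ\in\mathcal P$ with $a_i^Tv^\circ=1$ for all $i\in S$.

**Lemma 1**

1. *If $t<t'$, then $\langle v(t),v(t')-v(t)\rangle\ge0$. Hence $\|v(t')-v(t)\|^2\le q(t')-q(t)$.*
2. *Every certificate satisfies $\|v(t)\|\le\|v^\circ\|$ for all $t$.*
3. *The point $v(t)$ is the unique maximizer of $y^Tv$ over $\mathcal P\cap\{\|v\|^2\le q(t)\}$.*

**Proof.** For $v=v(t)$ and $v'\in\mathcal P$, the projection inequality reads
$$t\langle y,v'-v\rangle\le\langle v,v'-v\rangle.$$
The left side is nonnegative for $v'=v(t')$, because projections are monotone. It is also nonnegative for $v'=v^\circ$, which maximizes $y^Tv$ on $\mathcal P$. This gives parts 1 and 2. The right side is negative if $v'\ne v$ and $\|v'\|\le\|v\|$, which gives part 3. □

## 3 The Size of the Active Set

### 3.1 A Short Certificate

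The minimizer $\alpha_0>0$ of the convex function $\Psi$ satisfies $k\alpha_0=(n-k)E(|Z|-\alpha_0)_+$. Integration by parts gives
$$E\big[|Z|(|Z|-\alpha)_+\big]=\Pr(|Z|>\alpha),\qquad \alpha E(|Z|-\alpha)_+^2\le2E(|Z|-\alpha)_+.$$
Therefore
$$d_*=k+(n-k)\Pr(|Z|>\alpha_0),\qquad \Psi(\alpha)\le k(3+\alpha^2)\quad(\alpha\ge\alpha_0). \tag{3.1}$$
Also $E(|Z|-\alpha_0)_+\ge\Pr(|Z|>\alpha_0+1)$ and $k\alpha_0^2\le d_*$. Hence, for every $\eta>0$,
$$n\le C_\eta\,k\,e^{(1+\eta)d_*/(2k)}. \tag{3.2}$$

Define $\alpha_*>\alpha_0$ by $\Psi(\alpha_*)=(1-\epsilon/2)d$. Since $\Psi(\alpha_*)-\Psi(\alpha_0)\le k(\alpha_*^2-\alpha_0^2)$, relations (1.1) and (3.1) give
$$\alpha_*^2\ge\alpha_0^2+\frac{\epsilon d}{2k},\qquad (1-\epsilon/2)\frac dk-3\le\alpha_*^2\le\frac dk. \tag{3.3}$$
Set
$$Q=\frac d{\alpha_*^2},\qquad Q'=\frac d{\alpha_*^2-\epsilon d/(4k)},\qquad \bar m=(d_*-k)e^{-\epsilon d/(16k)}+2\sqrt k.$$
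Then $k\le Q\le2k/\epsilon$, $Q'\ge(1+\epsilon/4)Q$, and $k+\bar m\le(1-\epsilon/2)d$.

The function $e^{\alpha^2/2}\Pr(|Z|>\alpha)$ is decreasing. So, for a fresh column $a$ and any $v$ with $\|v\|^2\le Q'$,
$$(n-k)\Pr(|a^Tv|\ge1)\le(d_*-k)e^{-\epsilon d/(8k)}\le e^{-\epsilon/16}(\bar m-\sqrt k). \tag{3.4}$$

**Lemma 2** *With overwhelming probability there is a certificate with $\|v^\circ\|^2\le Q$.*

**Proof.** Let $\mathcal C=\partial\|x\|_1$ and $\Gamma=\sqrt d\,A$. If no such certificate exists, the image of the unit ball under $\Gamma^T$ misses $\alpha_*\mathcal C$. By separation, some unit vector $z$ has $\|\Gamma z\|+\psi(z)<0$, where $\psi(z)=-\alpha_*\min_{h\in\mathcal C}h^Tz$.

Gordon's inequality [9, 17] states that, for continuous $\psi$ and independent standard normal vectors $g\in\mathbf R^d$ and $g'\in\mathbf R^n$,
$$\Pr\Big(\min_{\|z\|=1}\big[\|\Gamma z\|+\psi(z)\big]<0\Big)\le2\Pr\Big(\min_{\|z\|=1}\big[\|g\|+g'^Tz+\psi(z)\big]\le0\Big).$$
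The right side is at most $2\Pr(\|g\|\le\mathrm{dist}(g',\alpha_*\mathcal C))$. The squared distance has mean $\Psi(\alpha_*)=(1-\epsilon/2)d$. Gaussian concentration bounds this probability by $Ce^{-cd}$. □

### 3.2 Counting Tight Constraints

Let $f$ be a continuous convex function with bounded sublevel sets on a closed convex set $\mathcal K\ni0$. Let $b_1,\dots,b_M$ be iid random vectors, and let $\hat v$ be the least-norm minimizer of $f$ over $\mathcal K$ subject to all the constraints $|b_j^Tv|\le1$.

Let $m$ be the number of these constraints that are tight at $\hat v$. Let $V$ be the conditional probability, given the sample, that a fresh vector has $|b^T\hat v|\ge1$.

**Lemma 3**

1. *Given the tight set and its vectors, the other $b_j$ are iid, with their original law conditioned on $|b^T\hat v|<1$.*
2. *If $1/M\le\tau\le1$ and $m_0\ge(1+\tau)^2Mp$, then $\Pr(m\ge m_0,\ V\le p)\le e^{-\tau^2m_0/8}$.*
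3. *For $0\le p\le1$, $\Pr(m\le Mp/4,\ V\ge p)\le2e^{-Mp/7}$.*

**Proof.** By convexity, deleting constraints that hold strictly does not change $\hat v$. Thus $T$ is the tight set if and only if the solution computed from $T$ alone is tight on $T$ and satisfies the other constraints strictly. This proves part 1. It also gives
$$\Pr(m=l,\ V\in du)=\binom Ml(1-u)^{M-l}\,\mu_l(du),$$
where the measures $\mu_l$ do not depend on $M$.

For part 2, compare this with the law for sample size $M+L$, where $L=\lfloor\tau M\rfloor$. For $m_0\le l\le M$ and $u\le p$, the likelihood ratio is at most
$$\Big(\frac{1-l/(M+L)}{1-p}\Big)^L\le\exp\Big(-\frac{L\tau m_0}{(1+\tau)^2M}\Big)\le e^{-\tau^2m_0/8}.$$
For part 3, compare with sample size $\lceil M/2\rceil$. For $l\le Mp/4$ and $u\ge p$, the ratio is at most $4^le^{-p(M-1)/2}\le2e^{-Mp/7}$. □

Call $I$ *admissible* if $|I\setminus S|\le\bar m$. An admissible set has $|I|\le(1-\epsilon/2)d$.

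**Lemma 4** *With overwhelming probability, for all $t$, we have $q(t)\le Q$ and the tight set at $v(t)$ is admissible.*

**Proof.** The first claim follows from Lemmas 1 and 2.

For the second, condition on $A_S$. For each multiple $q_1$ of $n^{-4}/4$ in $[0,Q]$, apply Lemma 3 to the columns outside $S$, with
$$f(v)=-y^Tv,\qquad \mathcal K=\{\|v\|^2\le q_1,\ \|A_S^Tv\|_\infty\le1\}.$$
By (3.4) and part 2, at most $\bar m-\sqrt k$ of them are tight, except with probability $e^{-c\sqrt k}$.

By part 1, each remaining column has $|a_j^T\hat v|\ge1-n^{-2}$ with conditional probability at most $n^{-2}$, because the density of $|a^T\hat v|$ is decreasing. So at most $\sqrt k$ of them do, except with probability $n^{-\sqrt k}$. Take a union bound over the $O(n^5)$ levels, and include the overwhelming event that all $\|a_j\|\le2$.

Given $t$, choose $t_1\le t$ so that $q(t_1)$ is the largest level not exceeding $q(t)$. By Lemma 1, $v(t_1)$ is the corresponding $\hat v$, and $\|v(t)-v(t_1)\|\le n^{-2}/2$. Every column outside $S$ that is tight at $v(t)$ has therefore been counted. □

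### 3.3 Regularity of Admissible Sets

**Lemma 5** *There is a constant $K\ge1$ such that each of the following holds with overwhelming probability.*

1. *For every admissible $(I,s)$ with $S\not\subset I$, we have $1/K\le\chi\le K$ and $|\gamma|\le K$. Also $\|P_I^\perp a_i\|\ge1/K$ for all $i\in S\setminus I$.*
2. *Given a fixed $\gamma_0>0$, every such $(I,s)$ with $\nu^2\le d/\alpha_1^2$ has $|\gamma|\le\gamma_0$. Here $\alpha_1$ depends only on $\epsilon$ and $\gamma_0$.*
3. *Given a fixed $q_0$, no removal occurs while $q\le q_0$.*

**Proof.** There are at most $3^k(2en/\bar m)^{\bar m}$ admissible signed sets. By (3.2), $\log(n/k)\le Cd/k$. So the logarithm of their number is at most
$$Ck+C\bar m\,d/k\le Cd\,(k/d+k^{-1/2}). \tag{3.5}$$
For a fixed $(I,s)$, the variables $d\chi^2$ and $d\|P_I^\perp a_i\|^2$ are chi-squared with $d-|I|\ge\epsilon d/2$ degrees of freedom. For $I\ne\emptyset$, we have $\gamma\sim N(0,1/d)$. Each bound in part 1 therefore fails with probability at most $(C/K^2)^{\epsilon d/4}+2e^{-(K-1)^2d/2}$. A union bound proves part 1 for large $K$.

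For part 2, we have $\Pr(|\gamma|>\gamma_0)\le2e^{-\gamma_0^2d/2}$ for each set. If $d/k$ exceeds a suitable constant, then (3.5) is at most $\gamma_0^2d/4$ and a union bound applies. Otherwise (3.2) gives $n=O(d)$, so $\|A\|=O(1)$ with overwhelming probability. The sets in question then have $|I|=\|A_I^Tv_I\|^2=O(d/\alpha_1^2)$. For large $\alpha_1$, there are at most $e^{\gamma_0^2d/4}$ signed sets of this size.

For part 3, with overwhelming probability all entries of $A^TA$ are within $d^{-1/4}$ of those of the identity. Gram matrices of bounded order are then within $o(1)$ of the identity. If $q\le q_0$, it follows that at most $2q_0$ columns are tight, and that $(A_I^TA_I)^{-1}s$ has signs $s$. By (2.1), every active coefficient is growing in magnitude. □

## 4 The Length of the Dual Path

### 4.1 Large Coefficients Are Active

We now show that index $i$ is unlikely to be inactive once $tx_i$ is large. For $T\subset S$, let $\Pi_T$ be the projection onto
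$$\{v:\ |a_j^Tv|\le1\text{ for }j\in T\cup S^c\},$$
and put $w_T(t)=\Pi_T(tA_Tx_T)$. Thus $w_S=v$, and $w_T$ does not depend on the columns in $S\setminus T$.

For $i\in S\setminus T$ and fixed $t$, define
$$w(u)=\Pi_T(tA_Tx_T+ua_i),\qquad H(u)=a_i^Tw(u).$$
The function $H$ is nondecreasing, and $w$ is $\|a_i\|$-Lipschitz. Given the other columns, $H(0)\sim N(0,\|w(0)\|^2/d)$.

Restoring constraint $i$ has the following effects, by the optimality conditions:

- $w_{T\cup\{i\}}(t)=w(u^*)$ for some $u^*$ with $|H(u^*)|\le1$. If $i$ is inactive, we may take $u^*=tx_i$.
- $a_i^Tw_{T\cup\{i\}}(t)$ equals $H(tx_i)$ clipped to $[-1,1]$.

**Lemma 6** *There is a constant $\kappa>0$ such that, for each fixed $T,i,t,u$, with overwhelming probability (uniformly in these choices),*
$$\|w(0)\|^2\le Q,\qquad \|a_i\|\le2,\qquad |H(u)-H(0)|\ge\kappa\min\{|u|,\sqrt k\}.$$

**Proof.** A certificate for $x$ is also a certificate for the reduced problem. So Lemmas 1 and 2 give the first bound. The second is standard.

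Since $H$ is monotone and $\sqrt{Q'}-\sqrt Q\ge c\sqrt k$, it suffices to treat $|u|\le(\sqrt{Q'}-\sqrt Q)/2$. The first two bounds then give $\|w(u')\|^2\le Q'$ for all $u'$ between $0$ and $u$.

For each such $u'$, condition on $A_S$ and apply Lemma 3 with (3.4). The probability that $\|w(u')\|^2\le Q'$ while its tight set $I\subset T\cup S^c$ is inadmissible is at most $e^{-c\sqrt k}$. By Fubini's theorem and Markov's inequality, with overwhelming probability $I$ is admissible on at least half of the interval.

Wherever the signed tight set is locally constant, $w$ is a projection onto an affine space, and $H'=\|P_I^\perp a_i\|^2$. By Lemma 5, this is at least $K^{-2}$ for admissible $I$. Integrating gives $|H(u)-H(0)|\ge|u|/(2K^2)$. □

**Definition 2** *A time $t$ is* tame *if $S\not\subset I(t)$, $q\le Q$, and $1/(2K)\le\chi\le2K$. We write $\mathcal T$ for the set of tame times.*

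By (2.2), at a tame time every inactive index satisfies
$$tx_i\le2K\sqrt q\le2K\sqrt Q. \tag{4.1}$$

**Lemma 7** *There is a constant $u_0\ge1$ such that, if $i\in S$ and $u=tx_i\ge u_0$, then for every fixed $B$,*
$$E\big[\alpha^2;\ t\in\mathcal T,\ i\notin I(t)\big]\le Ce^{-cu^2d/k}+O(n^{-B}).$$

**Proof.** Take $T=S\setminus\{i\}$. On the event in question, (4.1) gives $u\le C\sqrt k$ and $\alpha^2\le4K^2d$. Thus the exceptional event of Lemma 6 contributes $O(n^{-B})$.

Outside that event, $v(t)=w(u)$ and $|H(u)|\le1$. Hence $|H(0)|\ge cu$, provided $u_0$ is large enough. Also $\|w(0)\|\le\sqrt q+2u\le C\sqrt q$.

Put $\zeta=d/\|w(0)\|^2$. Then $\alpha^2\le C\zeta$ and $\zeta\ge\alpha_*^2\ge cd/k$. Conditioning on all columns except $a_i$, we bound the remaining contribution by
$$C\sup_{\zeta\ge cd/k}\zeta e^{-cu^2\zeta}\le Ce^{-c'u^2d/k}.\qquad\square$$

### 4.2 Length and Spread

**Lemma 8** $\ E\int_{\mathcal T}dr\le C\sqrt k\,\Lambda(x)$.

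**Proof.** At tame times $\alpha^2\ge\epsilon/2$. Lemma 7 and (4.1) therefore give, for all $t$ and all $i\in S$,
$$\Pr(t\in\mathcal T,\ i\notin I(t))\le C(1+tx_i)^{-4}.$$
By (2.2), $dr\le2K\|x_J\|\,dt$ on $\mathcal T$. Jensen's inequality and subadditivity of the square root yield
$$E\int_{\mathcal T}dr\le C\int_0^\infty\Big(\sum_{i\in S}\frac{x_i^2}{(1+tx_i)^4}\Big)^{1/2}dt\le C\sum_\ell\sqrt{k_\ell}\int_0^\infty\frac{2^{\ell+1}\,dt}{(1+2^\ell t)^2}.$$
Each of the last integrals equals $2$. □

## 5 Fast Solution with Few Octaves

The number of steps equals the size of the last active set plus twice the number of removals. We shall charge the removals to the length of the path.

Fix the constants
$$\eta=\frac{\epsilon}{16K},\qquad z_0=2Ku_0,\qquad \gamma_0=(Kz_0)^{-1/2},\qquad q_0=4K^2,$$
and take $\alpha_1$ from Lemma 5. Let $G$ be the intersection of the events in Lemmas 4 and 5.

**Definition 3** *A removal is* regular *if the segment $(I,s)$ that follows it has $S\not\subset I$ and $0<|I|<d$, and if at the breakpoint*
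$$q_0\le q\le Q,\qquad 1/K\le\chi\le K,\qquad |\gamma|\le K,$$
*with $|\gamma|\le\gamma_0$ in case $\alpha\ge\alpha_1$.*

On $G$ every removal is regular. Lemmas 4 and 5 give all the conditions except $I\ne\emptyset$ and $S\not\subset I$. The first holds because $x_\lambda=0$ only for $\lambda\ge\|A^Ty\|_\infty$. If the second failed, (2.1) would make the removed coefficient a nonzero multiple of $\lambda$ on the preceding segment, so it could not vanish at a positive $\lambda$.

### 5.1 The Rate of Removals

For $j\notin I$ put $z_j=r\bar x_j=\chi tx_j$, and define
$$R_j=(\bar x_j+d^{-1/2})\,e^{-(1-\epsilon/2)\alpha^2/2}+\frac{z_j^2}{r}\Big(e^{-\eta\alpha^2/(4K)}+\alpha^2\mathbf 1\{z_j>z_0\}\Big).$$

**Lemma 9** *The expected number of regular removals is at most $C\,E\int_{\mathcal T}\sum_{j\notin I}R_j\,dr$.*

**Proof.** Fix $(I,s)$ with $S\not\subset I$ and $0<|I|<d$, an index $j\in J$, and a sign $\sigma$. We bound the probability that this segment begins with a regular removal of $j$ at which $a_j^Tv=\sigma$. Summing over these choices will prove the lemma.

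*Step 1: coordinates.* Condition on $A_I$. Condition also on the matrix $W$ obtained by projecting the columns of $A_J$ onto $\mathrm{range}(A_I)\cap v_I^\perp$. Let
$$\omega=P_I^\perp y/\|P_I^\perp y\|,\qquad g=A_J^Tv_I/\nu,\qquad \dot h=A_J^T\omega.$$
Then $\gamma=\bar x^Tg$ and $\chi=\bar x^T\dot h$.

The direction $\omega$ depends only on $P_I^\perp A_J\bar x$, which is independent of $P_I^\perp A_J(\mathrm{Id}-\bar x\bar x^T)$ and of $g$. Hence $(g,\dot h)$ has conditional density proportional to
$$e^{-d(\|g\|^2+\|\dot h\|^2)/2}\,\chi^{d-|I|-1}\mathbf 1\{\chi>0\}.$$

For a given $r>0$, put $q=\nu^2+r^2$ and
$$h=\nu g+r\dot h,\qquad b=\nu\dot h-rg.$$
The vector $h=A_J^T(v_I+r\omega)$ lists the inactive correlations. Write $b=b_0\bar x+b^\perp$ with $b^\perp\perp\bar x$. Then
$$\dot h=\frac{rh+\nu b}{q},\qquad b_0=\nu\chi-r\gamma,\qquad \chi=\frac{r\bar x^Th+\nu b_0}{q},\qquad \gamma=\frac{\nu\bar x^Th-rb_0}{q}. \tag{5.1}$$
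The density of $(h,b)$ is
$$p_r(h,b)\propto e^{-\alpha^2(\|h\|^2+\|b\|^2)/2}\,\chi^{d-|I|-1}\mathbf 1\{\chi>0\}.$$
In particular, $b^\perp$ is independent of $(h,b_0)$, and $b_j^\perp$ is centered normal with variance at most $\alpha^{-2}$.

The point $v_I+r\omega$ corresponds to $\lambda=\chi\|x_J\|/r$. There, the coefficients in (2.1) satisfy
$$A_I(x_\lambda)_I=P_Iy-\lambda v_I=A_Ix_I+Wx_J-\frac{\|x_J\|\,b_0}{r\nu}\,v_I.$$
These coefficients do not depend on $h$. So the point belongs to the segment $(I,s)$ exactly when $\|h\|_\infty\le1$ and a condition involving only $(r,b_0)$ holds. Call this event $\mathcal E$.

*Step 2: the counting formula.* At the removal, $h_j=\sigma$ and $\sigma\dot h_j<0$. Change variables from $g_j$ to $r$ by $g_j=(\sigma-r\dot h_j)/\nu$. This shows that the conditional probability of the removal is at most
$$\int_0^\infty dr\int\Big[(-\sigma\dot h_j)_+\,\mathbf 1_{\mathcal E}\,\mathbf 1_{\rm regular}\ p_r(h,b)\Big]_{h_j=\sigma}dh_{-j}\,db. \tag{5.2}$$
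The conditional expectation of the contribution of this segment to $\int_{\mathcal T}R_j\,dr$ is
$$\int_0^\infty dr\,R_j\int\mathbf 1_{\mathcal E}\,\mathbf 1_{\rm tame}\ p_r(h,b)\,dh\,db. \tag{5.3}$$
None of the indicators involves $b^\perp$, and $R_j$ does not involve $(h,b)$.

Fix $r$, $b_0$ and $h_{-j}$ for which the indicators in (5.2) equal one. From now on $\chi$ and $\gamma$ denote their values at $h_j=\sigma$, and $z=z_j$. Move $h_j$ to $\sigma\xi$, with $0\le\xi\le1$. The event $\mathcal E$ persists, and $\chi$ becomes
$$\chi-\sigma z(1-\xi)/q.$$
Since $z/q\le q^{-1/2}\le1/(2K)\le\chi/2$, all these configurations are tame.

Using $1-a\ge e^{-2a}$ for $0\le a\le1/2$, we see that the integral of $p_r$ over $\xi$ is at least $D$ times its value at $\xi=1$, where
$$D=\int_0^1\exp\Big(\frac{\alpha^2(1-\xi^2)}2-2K\alpha^2(\sigma z)_+(1-\xi)\Big)d\xi.$$
Let $U$ be the average of $(-\sigma\dot h_j)_+$ over $b^\perp$, at $h_j=\sigma$. To bound (5.2) by a constant times (5.3), it suffices to prove
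$$U/D\le CR_j. \tag{5.4}$$

*Step 3: the estimate.* By (5.1),
$$\sigma\dot h_j=\big(r+\sigma\nu b_0\bar x_j+\sigma\nu b_j^\perp\big)/q.$$
We have $|b_0|\le2K\sqrt q$ and $\nu/(q\alpha)\le d^{-1/2}$. Therefore
$$U\le2K\bar x_j+d^{-1/2}. \tag{5.5}$$
Recall also that $\alpha^2\ge\epsilon/2$.

Suppose first that $\sigma z\le\eta$. Then $D\ge c\alpha^{-1}e^{(1-\epsilon/4)\alpha^2/2}$. So (5.4) follows from (5.5) and the first term of $R_j$.

Otherwise $\sigma=1$ and $z>\eta$. Then $1/D\le1+2K\alpha^2z\le C\alpha^2z$. Since $r^2\le Q\le Cd$, we also have $d^{-1/2}\le Cz/r$. Thus $U/D\le C\alpha^2z^2/r$, which proves (5.4) if $z>z_0$ or $\alpha<\alpha_1$.

There remains the case $\sigma=1$, $\eta<z\le z_0$, $\alpha\ge\alpha_1$. Here the correlation has a drift that opposes removal. Regularity gives $z\gamma^2\le1/K\le\chi$. By the arithmetic-geometric mean inequality,
$$r+\nu b_0\bar x_j=r+\frac{z\chi\nu^2}{r}-\nu z\gamma\ \ge\ 2\nu\sqrt{z\chi}-\nu\sqrt{z\chi}\ \ge\ \nu\sqrt{\eta/K}.$$
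Consequently
$$U\le d^{-1/2}E\big(Z-\alpha\sqrt{\eta/K}\big)_+\le d^{-1/2}e^{-\eta\alpha^2/(2K)}.$$
Hence $U/D\le C\alpha^2(z^2/r)e^{-\eta\alpha^2/(2K)}\le CR_j$. □

### 5.2 Proof of Theorem 1

On $G$ the path $v(t)$ is bounded, so its last segment has $P_I^\perp y=0$. By Lemma 5, this forces $S\subset I$. Then (2.1) shows that $x_\lambda\to x$. The last active set has size at most
$$k+\bar m\le k+2\sqrt k+Cke^{-cd/k}.$$

It remains to sum the rates in Lemma 9. At tame times $\alpha\ge\alpha_*$. Moreover $\sum_j\bar x_j\le\sqrt k$ and $\sum_jz_j^2=r^2$. Using (3.3), we obtain
$$\sum_{j\notin I}R_j\le\frac{Cn}{\sqrt k}\,e^{-(1-\epsilon)d/(2k)}+r\,e^{-cd/k}+\frac{\alpha^2}{r}\sum_{j\notin I}z_j^2\mathbf 1\{z_j>z_0\}.$$

By Lemma 8, the first term contributes at most $C\Lambda(x)ne^{-(1-\epsilon)d/(2k)}$. The second contributes at most $Cke^{-cd/k}$, because $q$ is nondecreasing and so $\int_{\mathcal T}r\,dr\le Q/2$.

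For the third term, put $u=tx_j$. On each segment $dr/r=du/u$. Also $z_j\le2Ku$, so $z_j>z_0$ implies $u>u_0$. By Lemma 7 and (4.1), the contribution is at most
$$Ck\int_{u_0}^{2K\sqrt Q}u\,\big(e^{-cu^2d/k}+O(n^{-3})\big)\,du\le Cke^{-cd/k}+o(1).$$

Every removal on $G$ is regular, and $\Pr(G)\ge1/2$. The theorem follows. □

## 6 Slow Solution with Many Octaves

We show that the octaves move the dual vector, and that each movement forces new columns into the active set.

Put $M=ne^{-(1+\epsilon)d/(2\theta k)}$. By (3.2), $M\le Ck$. On $G$ we have $N\ge k$, and always $\Lambda_\theta\le\sqrt k$. So Theorem 2 is immediate unless
$$M\ge\sqrt k\qquad\text{and}\qquad\Lambda_\theta(x)\ge C_1, \tag{6.1}$$
where the constant $C_1$ may be as large as we wish. We assume (6.1).

Choose a constant $L\ge1$ so large that
$$\Pr\big(Z/\alpha_*>\kappa L-2\big)\le1/6,\qquad K^2Q/L^2\le\epsilon\theta k/8.$$
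Let $x_*$ be the $\lceil\theta k\rceil$-th largest entry of $x$. Let $\mathcal L$ be the set of nonempty octaves with $2^\ell\le x_*/(32L)$. For $\ell\in\mathcal L$, put
$$t_\ell=2^{-\ell}/32,\qquad t'_\ell=L\,2^{-\ell}.$$
Only a bounded number of the octaves contributing to $\Lambda_\theta$ lie outside $\mathcal L$, and each contributes at most $1$. For large $C_1$, therefore,
$$\Sigma:=\sum_{\ell\in\mathcal L}\sqrt{k_\ell}\ \ge\ \sqrt k\,\Lambda_\theta(x)/2. \tag{6.2}$$

### 6.1 The Octaves Move the Path

Let $g_\ell$ be the number of indices $i$ in octave $\ell$ such that
$$a_i^Tv(t_\ell)\le1/2\qquad\text{and}\qquad a_i^Tv(t'_\ell)=1. \tag{6.3}$$

**Lemma 10** *With probability $1-o(1)$, $\ \sum_{\ell\in\mathcal L}\sqrt{g_\ell}\ge\Sigma/4$.*

**Proof.** Fix a Lipschitz function $\phi:\mathbf R^2\to[0,1]$ that equals $1$ on $(-\infty,0]\times[2-\kappa L,\infty)$ and vanishes outside $(-\infty,1/4]\times[1-\kappa L,\infty)$. For $i$ in an octave $\ell\in\mathcal L$, put
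$$\phi_i=\phi\big(a_i^Tw_{S\setminus\{i\}}(t_\ell),\ a_i^Tw_{S\setminus\{i\}}(t'_\ell)\big).$$

With overwhelming probability, $\phi_i>0$ implies (6.3) for every $i$. Indeed, at time $t_\ell$ we have $t_\ell x_i\le1/16$, so
$$H(t_\ell x_i)\le H(0)+\|a_i\|^2/16\le1/2.$$
At time $t'_\ell$, Lemma 6 gives $H(t'_\ell x_i)\ge H(L)\ge H(0)+\kappa L\ge1$.

Let $\bar\phi_i$ be the conditional mean of $\phi_i$ given all columns except $a_i$. The arguments of $\phi$ are conditionally centered normal. So $\bar\phi_i\ge1/2-1/6=1/3$ on the overwhelming event $\|w_{S\setminus\{i\}}(t'_\ell)\|^2\le Q$.

We next show that the variables $Y_i=\phi_i-\bar\phi_i$ are nearly uncorrelated. For $j\ne i$, define $Y_i^{(j)}$ in the same way as $Y_i$, with $w_{S\setminus\{i,j\}}$ in place of $w_{S\setminus\{i\}}$. It does not depend on $a_j$, so $E[Y_i^{(j)}Y_j]=0$.

Apply Lemma 6 with $T=S\setminus\{i,j\}$, the added index $j$, and $u=\pm k^{1/4}$. With overwhelming probability $|H(0)|\le\kappa k^{1/4}-2$, and then $H(-k^{1/4})\le-2$ and $H(k^{1/4})\ge2$. Hence $|u^*|\le k^{1/4}$. At each of the two relevant times this gives
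$$\|w_{S\setminus\{i\}}-w_{S\setminus\{i,j\}}\|\le2k^{1/4}.$$
Both vectors are independent of $a_i$. Therefore, uniformly in $i\ne j$,
$$|E\,Y_iY_j|\le E|Y_i-Y_i^{(j)}|\le Ck^{1/4}d^{-1/2}+o(1)=o(1).$$

Give each index in octave $\ell\in\mathcal L$ the weight $\pi_i=1/(\Sigma\sqrt{k_\ell})$. The weights sum to one, and their maximum tends to zero by (6.2). Thus $\sum_i\pi_iY_i\to0$ in mean square. With probability $1-o(1)$,
$$\sum_\ell\sqrt{g_\ell}\ge\sum_\ell\frac{g_\ell}{\sqrt{k_\ell}}\ge\Sigma\sum_i\pi_i\phi_i\ge\Sigma/4.\qquad\square$$

### 6.2 Movement Forces New Terms

**Lemma 11** *With overwhelming probability, for every $\ell\in\mathcal L$, at least $cM\sqrt{g_\ell/k}$ columns enter during $(t_\ell,t'_\ell]$.*

**Proof.** We first make some estimates on the overwhelming event
$$G'=G\cap\{\|A_S\|\le1+2\sqrt{k/d}\}.$$
Write $v=v(t_\ell)$ and $\Delta=v(t'_\ell)-v$.

At time $t_\ell$, the $\lceil\theta k\rceil$ largest entries have $t_\ell x_i\ge L$. By (2.2) and Lemma 5, $t_\ell\|x_J\|\le K\sqrt Q$. So at most $K^2Q/L^2$ of those entries are inactive, and $\|A_S^Tv\|^2\ge(1-\epsilon/8)\theta k$. It follows that
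$$\alpha^2=\frac d{\|v\|^2}\le\frac{(\sqrt{d/k}+2)^2}{(1-\epsilon/8)\theta}\le(1+\epsilon/2)\frac d{\theta k}+C. \tag{6.4}$$
Lemma 1 gives $\langle v,\Delta\rangle\ge0$ and $\|\Delta\|\le\sqrt Q$. Since $\|A_S\|\le3$, condition (6.3) gives $\|\Delta\|\ge\sqrt{g_\ell}/6$.

Let $a$ be a fresh column, and put $X=a^Tv$ and $\tau=\|\Delta\|/\sqrt d$. We can write
$$a^T\Delta=\zeta X+\zeta'Z,\qquad \zeta,\zeta'\ge0,\qquad \zeta^2/\alpha^2+\zeta'^2=\tau^2,$$
with $Z$ independent of $X$. Since $\alpha\ge c$ and $\tau\le C$, there is a constant $c_1$ with $c_1\tau\le1/2$ such that $a^T\Delta\ge c_1\tau$ whenever $X\ge1/2$ and $Z\ge1$.

Considering the event $\{1-c_1\tau\le X<1,\ Z\ge1\}$ and using (6.4), we obtain
$$\Pr_a\big(|a^Tv|<1\le|a^T(v+\Delta)|\big)\ge c\,\tau\alpha\,e^{-\alpha^2/2}\ge c_2\sqrt{g_\ell/k}\ M'/n, \tag{6.5}$$
where $M'=ne^{-(1+\epsilon/2)d/(2\theta k)}\ge M$.

Now return to the unrestricted probability space. Condition on $A_S$, on the set of indices outside $S$ that are tight at $t_\ell$, and on their columns. By part 1 of Lemma 3, the remaining columns are iid, conditioned on $|a^Tv|<1$. If the tight set is admissible, there are at least $\epsilon n/2$ of them.

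Apply part 3 of Lemma 3 to these columns. Take $f$ to be the squared distance from $t'_\ell y$, and let $\mathcal K$ be cut out by the constraints on which we conditioned. The minimizer is $v(t'_\ell)$. On $G'$, its value of $V$ is at least the right side of (6.5).

We use the lemma for each $\ell$ and each of the deterministic values $p=c_2\sqrt{g/k}\,M'/n$, $g=1,\dots,k$. The total failure probability is at most $2k^2\exp(-cM'/\sqrt k)$. With $\rho=(1+\epsilon/2)/(1+\epsilon)<1$, we have $M'=n^{1-\rho}M^\rho$. By (6.1),
$$M'/\sqrt k\ge(n/\sqrt k)^{1-\rho}\ge n^{(1-\rho)/2},$$
so this failure probability is $O(n^{-B})$ for every $B$.

Thus at least $cM\sqrt{g_\ell/k}$ columns are tight at $t'_\ell$ but not at $t_\ell$. Each of them entered in between. □

### 6.3 Proof of Theorem 2

Each time belongs to at most $1+\log_2(32L)$ of the intervals $(t_\ell,t'_\ell]$. Lemmas 10 and 11, together with (6.2), show that with probability $1-o(1)$,
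$$N\ge\frac{cM}{\sqrt k}\sum_{\ell\in\mathcal L}\sqrt{g_\ell}\ge c'M\Lambda_\theta(x).$$
The bound $N\ge k$ holds on $G$. □

## 7 The Phase Transitions

Apply Theorem 1 with $\epsilon/4$ in place of $\epsilon$, and apply (3.2) with $\eta=\epsilon/4$. Since $d_*\le(1-\epsilon)d$, we obtain
$$E[N\mid G]\le k+C\sqrt k+Ck\,\Lambda(x)\,e^{-cd/k}. \tag{7.1}$$

**Proof of Corollary 1.** A signal of dynamic range $2^b$ occupies at most $b+2$ octaves. By Cauchy–Schwarz, $\Lambda\le\sqrt{b+2}$, and in any case $\Lambda\le\sqrt k$. Part 1 follows from (7.1) and Markov's inequality.

The signal in part 2 has at most $2k/b$ entries in each octave. Therefore
$$\Lambda_{1/2}\ge\frac{\lfloor k/2\rfloor}{\sqrt{k\cdot2k/b}}\ge\frac{\sqrt b}4.$$
Since $d/k$ is bounded, Theorem 2 gives the claim. □

**Proof of Corollary 2.** Evaluate $\Psi$ at $\sqrt{2\log(n/k)}$ and use $E(|Z|-\alpha)_+^2\le e^{-\alpha^2/2}$. This gives $d_*\le2k\log(n/k)+2k$. So (1.1) holds for some fixed $\epsilon$, and $d/k\to\infty$.

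By (7.1), $E[N-k\mid G]=o(k)$. Since $N-k\ge0$ on $G$, Markov's inequality completes the proof. □

**Proof of Corollary 3.** The same bound on $d_*$ shows that (1.1) holds for all sufficiently small $\epsilon$. Theorem 1 and $\Lambda\le\sqrt k$ give
$$E[N-k\mid G]\le o(k)+n^{1+\beta/2-(1-\epsilon)\mu+o(1)}.$$
If $\mu>1-\beta/2$, this is $o(k)$ for small $\epsilon$, which proves part 1. If $\mu<1-\beta/2$, letting $\epsilon\downarrow0$ gives the upper bound in part 2.

For magnitudes $2^{-i}$ we have $\Lambda_\theta\sim(1-\theta)\sqrt k$. Theorem 2 gives
$$N\ge n^{1+\beta/2-(1+\epsilon)\mu/\theta-o(1)}$$
with probability $1-o(1)$. Let $\epsilon\downarrow0$ and $\theta\uparrow1$. □

## 8 Conclusions

For Gaussian matrices with a fixed margin above the recovery threshold, the cost of Homotopy is governed by the sparsity and the spread of the signal. When the spread is bounded and $(\log n)^3\le k=o(n)$, the method makes only $o(k)$ unnecessary steps. When the amplitudes occupy many octaves, it can make polynomially more steps than the solution has nonzeros. At linear sparsity the slowdown reaches order $\sqrt k$, and for a fixed signal it is no worse than that, in probability.

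We have not treated partial Fourier or Hadamard matrices, noisy data, signals chosen after seeing $A$, or the region where $(P_1)$ fails. The argument of Section 5 uses independent Gaussian columns, and it remains open whether the same dependence on spread holds for structured matrices.
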